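# On the breakdown of weighted spline estimation in sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Yu estimated the kernel matrix of sliced inverse regression (SIR) by inverse-variance weighted splines of order $m\ge2$, and obtained root-$n$ normality for positive continuous variance functions. We determine how fast the variance may vanish at an endpoint before this fails. We use the true variances, a $C^m$ inverse regression curve $f$, a positive continuous response density, and equally spaced knots with spacing $h\asymp n^{-c_1}$, $0<c_1<1/2$. Suppose that the fastest-vanishing variance decays regularly like $\exp\{-(\kappa/2)\ln^2y\}$, and put $d=\kappa\gamma_m$, where $\gamma_m$ is an explicit constant. If $d<m$, root-$n$ normality holds for $c_1>1/\{2\min(m,m+1-d)\}$. This limit cannot be lowered in general, even for positive variances. If $d>m$ and the corresponding coordinate of $f^{(m)}(0)$ is nonzero, the error is $h^{2m+1-2d+o_p(1)}$. The estimator is then never root-$n$ consistent, and it diverges when $d>m+1/2$. In a single-index example it selects the wrong dimension or the wrong direction, while the unweighted estimator succeeds.

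**Keywords:** asymptotic normality, Euler–Frobenius polynomial, heteroscedasticity, sliced inverse regression, spline, weighted least squares

**MSC(2020):** 62G08, 62H12, 41A15

## 1 Introduction

Let $Y$ be a response and $X=(X_1,\dots,X_p)^{\mathrm T}$ a standardized predictor. The central dimension reduction (CDR) space is the smallest space $\mathrm{Span}(B)$ for which $Y$ and $X$ are independent given $B^{\mathrm T}X$. Its dimension is denoted by $K$. When $E(X|B^{\mathrm T}X)$ is linear, this space contains the columns of

$$\Lambda=E\{f(Y)f(Y)^{\mathrm T}\},\qquad f(y)=E(X|Y=y), \tag{1.1}$$

which is the basis of SIR [1, 2].

Root-$n$ normality is known for the slicing estimator of $\Lambda$ [3, 4] and for the kernel estimator [5]. A spline variant was studied in [6], and later theory lets $p$ and $K$ grow [7, 8]. Zhu and Yu [9] fitted $f$ by least squares splines and dealt with heteroscedasticity by inverse-variance weights. Their Theorem 2 gives root-$n$ normality when the variance function is positive and continuous and the knot spacing is of order $n^{-c_1}$, with $1/(2m)<c_1<1/2$.

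We ask how far two of these hypotheses can be relaxed: the positivity of the variance, and the lower limit on $c_1$. A vanishing variance looks harmless, since it makes some observations more accurate, and by the Gauss–Markov theorem the weights can only reduce the variance of the fit. The difficulty is the bias. When the weights fall quickly from one knot interval to the next, each polynomial piece overcorrects the error inherited from its neighbour, and an oscillation grows along the spline.

We compute the logarithm of this amplification to first order. Zeros of polynomial order do no harm. The transition occurs on the scale $\exp\{-(\kappa/2)\ln^2y\}$, where we find the critical $\kappa$ for root-$n$ normality and the critical $\kappa$ for consistency. Below the first of these we find the best possible lower limit on $c_1$. In particular, the limit $1/(2m)$ of [9] is sharp for the weighted estimator, although $1/(4m)$ suffices without weights.

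The closest earlier results concern the sup-norm stability of spline projections. The bias theory in [10–12] uses design densities bounded away from zero and infinity. Shadrin [13] proved stability for arbitrary knots under Lebesgue measure, and Keryan and Passenbrunner [14, Corollary 3.1] extended it to continuous weights bounded away from zero and infinity. For finite elements, the unweighted projection is stable in weighted norms when the weight changes by a small enough factor between adjacent cells [15, 16]. Instability of splines constructed piece by piece is familiar from the numerical solution of differential equations [17]. We know of no earlier determination of the amplification caused by singular weights, or of the resulting statistical thresholds. Our proofs use the theory of cardinal $\mathcal L$-splines [18, 19], the decay of inverses of band matrices [20], and Poincaré's dominant-root argument for recurrences.

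Section 2 treats the bias and the SIR matrix. Section 3 treats the estimated direction and dimension, and Section 4 gives examples. Assumptions and proofs are collected in the Appendix.

## 2 Weighted spline approximation

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y$ has density $q$ on $[0,1]$. Write $w_l(y)=\mathrm{Var}(X_l|Y=y)$. Consider the $C^{m-2}$ splines of degree less than $m$ with knots at the multiples of $h=1/k$. Let $\hat f_l$ minimize $\sum_i\{x_{li}-s(y_i)\}^2/w_l(y_i)$ over these splines. Substituting the weighted fits in the estimator of [9] gives

$$\Lambda_{wn}=\frac1n\sum_{i=1}^n\hat f(y_i)\hat f(y_i)^{\mathrm T}.$$

We allow variance functions of the form

$$w_l(y)=u_l(y)\exp\Big\{-\int_y^1\frac{a_l(s)}{s}\,ds\Big\},\qquad 0<y\le1. \tag{2.1}$$

Here $u_l$ is positive and continuous on $[0,1]$, $a_l\ge0$ is nonincreasing, and $ya_l(y)$ is nondecreasing. The case $a_l=0$ is that of [9]. A constant $a_l$ gives a zero of polynomial order. Up to the factor $u_l$, the choice $a_l(y)=\kappa\ln(e/y)$ gives

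$$w_0(y)=\exp\{-(\kappa/2)\ln^2(e/y)\}, \tag{2.2}$$

and $a_l(y)=\beta y^{-\beta}$, $0<\beta\le1$, gives $\exp(-y^{-\beta})$.

### 2.1 Bias of the weighted fit

Fix a coordinate and drop its index. Let $N$ be the cardinal B-spline of order $m$, supported on $[0,m]$. For $\theta\ge0$ define

$$\mathcal E_\theta(z)=\sum_{|j|<m}z^j\int N(t)N(t-j)e^{-\theta t}\,dt.$$

By Lemma 5.1, exactly $m-1$ zeros of $\mathcal E_\theta$ have modulus below $e^{\theta/2}$. They are $-e^{s_i(\theta)}$, with $s_1>\dots>s_{m-1}$. The function $g=s_1$ increases from a negative value to infinity, and we denote its zero by $\theta_*$. It is the logarithmic growth of the error per knot interval when the weights fall by the factor $e^{-\theta}$ per interval. With $g_+=\max(g,0)$, put

$$\Gamma=\sum_{j=1}^kg_+\Big(\frac{a(jh)}{j}\Big),\qquad \gamma_m=\int_{\theta_*}^\infty\frac{g(\theta)}{\theta^2}\,d\theta\in(0,\infty).$$

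Let $b=E(\hat f|y_1,\dots,y_n)-f$. We write $\langle F,G\rangle_n=n^{-1}\sum_iF(y_i)G(y_i)$, with norm $\|\cdot\|_n$.

**Theorem 1.** *Assume conditions* (i)–(iv) *of Subsection* 5.1, *and let $\delta>0$. There is a constant $C$ such that, with probability tending to one,*

$$\|b\|_\infty\le Ch^me^{(1+\delta)\Gamma},\qquad \frac1n\sum_{i=1}^n|b(y_i)|^s\le Ch^{sm}\{1+he^{s(1+\delta)\Gamma}\},\quad s=1,2. \tag{2.3}$$

*If also $a(0+)=\infty$ and $f^{(m)}(0)\ne0$, then with probability tending to one,*

$$\|b\|_\infty\ge h^me^{(1-\delta)\Gamma},\qquad \|b\|_n^2\ge h^{2m+1}e^{2(1-\delta)\Gamma}. \tag{2.4}$$

*Moreover,*

$$\begin{aligned}
\Gamma&=O(1)&&\text{if $a$ is bounded},\\
\Gamma&=\{\kappa\gamma_m+o(1)\}\ln(1/h)&&\text{if } a(y)/\ln(1/y)\to\kappa<\infty\text{ as }y\to0,\\
\Gamma&\asymp h^{-\beta/(1+\beta)}&&\text{if } a(y)=\beta y^{-\beta},\ 0<\beta\le1.
\end{aligned} \tag{2.5}$$

The lower bound needs no specially constructed curve. It applies, for instance, to $y^m$.

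### 2.2 Asymptotic properties of the SIR matrix

Define

$$H(X,Y)=f(Y)X^{\mathrm T}+Xf(Y)^{\mathrm T}-f(Y)f(Y)^{\mathrm T}-\Lambda.$$

The last two terms differ from those printed in [9]. As a check, $H$ must reduce to $ff^{\mathrm T}-\Lambda$ when $X=f(Y)$.

**Theorem 2.** *Assume conditions* (i)–(iv). *For parts* (a) *and* (b), *suppose that $a_l(y)/\ln(1/y)\to\kappa_l<\infty$ as $y\to0$ for every $l$, and put $d=\gamma_m\max_l\kappa_l$.*

(a) *If $d<m$ and*

$$c_*(d):=\frac1{2\min(m,\,m+1-d)}<c_1<\frac12, \tag{2.6}$$

*then $\sqrt n(\Lambda_{wn}-\Lambda)=n^{-1/2}\sum_iH(x_i,y_i)+o_p(1)$, which is asymptotically normal with mean zero.*

(b) *If $d>m$ and $f_l^{(m)}(0)\ne0$ for some $l$ with maximal $\kappa_l$, then for every $0<c_1<1/2$,*

$$\|\Lambda_{wn}-\Lambda\|=h^{2m+1-2d+o_p(1)}.$$

*Thus $\Lambda_{wn}$ is not root-$n$ consistent. It is consistent if $d<m+1/2$ and diverges in probability if $d>m+1/2$.*

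(c) *If $a_l(y)=\beta y^{-\beta}$, $0<\beta\le1$, and $f_l^{(m)}(0)\neq0$ for some $l$, then there is $c>0$ such that $\|\Lambda_{wn}\|\ge\exp\{cn^{c_1\beta/(1+\beta)}\}$ with probability tending to one.*

The next theorem shows that the lower limit in (2.6) is exact over this class of models.

**Theorem 3.** *Let $0\le d<m$, and fix a sequence $h\asymp n^{-c_1}$ with $0<c_1<c_*(d)$. There is a model satisfying* (i)–(iv), *with $p=1$, polynomial $f$, normal inverse errors and $a(y)=(d/\gamma_m)\ln(e/y)$, for which $\sqrt n|\Lambda_{wn}-\Lambda|\to\infty$ in probability along a subsequence.*

For $d=0$ the variance function is positive and continuous, so the constant $1/(2m)$ in Theorem 2 of [9] cannot be decreased. The construction uses functions $q$ and $u$ that are merely continuous, and smoother subclasses may allow fewer knots. We do not settle the boundary cases $c_1=c_*(d)$ and $d=m$, or consistency at $d=m+1/2$.

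**Remark 2.1.** These failures come from combining weights with smoothness constraints at the knots. Under (i)–(iv), the unweighted spline estimator has the expansion in Theorem 2(a) for $1/(4m)<c_1<1/2$. This is an instance of the small-bias property of series estimators [21]. Weighted piecewise polynomials without continuity constraints have the same expansion for $1/(2m)<c_1<1/2$. Both facts are verified in Subsection 5.2.

## 3 Estimating the direction and the structural dimensionality

The criterion of [9] takes $\hat K$ to be the maximizer over $1\le j\le p$ of

$$G(j)=n\frac{\sum_{i\le j}\hat\lambda_i^2}{\sum_{i\le p}\hat\lambda_i^2}-\frac{2j\ln n}{p}.$$

We apply it to the ordered eigenvalues $\hat\lambda_i$ of $\Lambda_{wn}$. Each coordinate has its own weights, so the amplified bias need not lie in the CDR space.

**Theorem 4.** *Let $0<\phi<\pi/2$, $\kappa>0$ and $d=\kappa\gamma_m$. The model of Subsection* 4.2 *has $p=3$ and $K=1$. It satisfies the linearity condition and* (i), (ii), (iv), *and $\Lambda$ spans its CDR space. For every knot sequence satisfying* (iii):

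(a) *if $m<d<m+1/2$, then $\Lambda_{wn}$ is consistent but $P(\hat K\ge2)\to1$;*

(b) *if $d>m+1/2$, then the angle between the leading eigenvector of $\Lambda_{wn}$ and the CDR space tends to $\phi$ in probability.*

The limiting direction can therefore be as close to orthogonal to the true one as we please.

## 4 Illustrative examples

### 4.1 Linear splines

For $m=2$ the equation $\mathcal E_\theta(z)=0$ is quadratic, and

$$g(\theta)=\frac\theta2-\operatorname{arcosh}\frac{\sinh\theta-\theta}{\theta\cosh(\theta/2)-2\sinh(\theta/2)}.$$

The critical slope solves $\theta(\cosh\theta+3)=4\sinh\theta$. Numerically, $\theta_*\approx3.21$ and $\gamma_2\approx0.365$. The error therefore grows wherever the weights fall by more than a factor of about 25 per knot interval. For the variance (2.2) and $f''(0)\ne0$, the root-$n$ rate is lost at $\kappa\approx5.5$ and consistency at $\kappa\approx6.8$. These numerical values are not used in the proofs.

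### 4.2 A single-index model

Let $Y$ be uniform on $[0,1]$, and let $U_1,U_2,U_3$ be standard normal, all four being independent. With $w_0$ as in (2.2), put

$$T=Y^m+w_0(Y)^{1/2}U_1.$$

Let $Z_1$ and $Z_2$ be the standardized versions of $T$ and $e^{-1/|T|}U_2$. Define

$$X_1=Z_1\cos\phi+Z_2\sin\phi,\qquad X_{2},X_3=\frac{Z_1\sin\phi-Z_2\cos\phi\pm U_3}{\sqrt2}.$$

The index is $Z_1=B^{\mathrm T}X$, where $B=(\cos\phi,\ \sin\phi/\sqrt2,\ \sin\phi/\sqrt2)^{\mathrm T}$. Only the conditional variance of $X_1$ vanishes at $y=0$.

## 5 Appendix

### 5.1 Assumptions

The integers $p$ and $m\ge2$ are fixed, $E(X)=0$ and $\mathrm{Cov}(X)=I_p$.

(i) Each $f_l$ belongs to $C^m[0,1]$.

(ii) The density $q$ is positive and continuous on $[0,1]$.

(iii) The knots are equally spaced, with $h=1/k\asymp n^{-c_1}$ and $0<c_1<1/2$.

(iv) Each $w_l$ has the form (2.1), with $u_l$ and $a_l$ as described there.

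**Remark 5.1.** Conditions (ii) and (iii) are narrower than their counterparts in [9] in requiring a continuous density and equal spacing. The monotonicity in (iv) makes the rate of decay of the weights vary slowly from knot to knot. The weights are known throughout, so none of the failures is caused by estimating them.

### 5.2 Proofs of theorems

We begin with notation, which is also used in Subsection 5.3. The constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $n$ and may change between occurrences. Vectors carry the maximum norm.

Fix a coordinate and rescale to $t=y/h\in[0,k]$. The splines have the basis $N_j(t)=N(t-j)$, $1-m\le j\le k-1$. Define a measure $\mu$ by

$$\int F\,d\mu=\frac1{nh}\sum_{i=1}^n\frac{F(y_i/h)}{w(y_i)},$$

and define $\mu_0$ in the same way with $w$ replaced by 1. Write $\langle F,G\rangle=\int FG\,d\mu$, and let $\Pi$ be the corresponding projection onto the splines. Put

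$$v(t)=\frac{q(ht)}{w(ht)},\qquad\theta(t)=\frac{a(ht)}t,\qquad\theta_j=\theta(j),\qquad\bar\theta_j=1+\theta_j.$$

By (iv), $t\theta(t)$ is nonincreasing, while $t^2\theta(t)$ is nondecreasing and at most $a(1)k$. Also $v(t)=(q/u)(ht)\exp\int_t^k\theta$. Hence $v(t')\le Cv(t)$ for $t'\ge t$, and

$$ce^{-\theta(t)x}\le\frac{v(t+x)}{v(t)}\le Ce^{-c\theta(t)x}\qquad(t\ge1/4,\ 0\le x\le m,\ t+x\le k). \tag{5.1}$$

Let $L$ be the number of $j\ge1$ with $\theta_j>\theta_*$. Then $L=O(k^{1/2})$, and

$$\theta_*\frac Lj\le\theta_j\le\theta_*\frac{(L+1)^2}{j^2}\quad(j\le L),\qquad \theta_*\frac{L^2}{j^2}\le\theta_j\le\theta_*\frac{L+1}j\quad(j>L). \tag{5.2}$$

Since $g$ is increasing and grows logarithmically, (5.2) gives

$$\Gamma\le CL,\qquad L\le C(1+\Gamma),\qquad\sum_{1\le j\le\delta L}(1+\ln\bar\theta_j)\le CL\delta\ln(1/\delta)\quad(0<\delta\le1/2). \tag{5.3}$$

For $\Theta\ge\theta_*$, the number $j_\Theta$ of indices with $\theta_j>\Theta$ is at most $CL\Theta^{-1/2}$. If $a(0+)=\infty$, both $L$ and $j_\Theta$ tend to infinity.

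We work on the event $\Omega_n$ of Lemma 5.2. Lemma 5.4 supplies a uniformly bounded function $r$ such that

$$b(ht)=h^m\tilde b(t),\qquad\tilde b=\Pi r-r,\qquad\Pi r=\sum_j\alpha_jN_j. \tag{5.4}$$

*Proof of Theorem 1.* On $\Omega_n$ each knot interval contains at most $Cnh$ observations. Thus (2.3) follows by summing the bound in Lemma 5.5(c). The resulting factor $L+1$ is absorbed into the exponential by (5.3).

For (2.4), we may assume $f^{(m)}(0)>0$. Lemma 5.6 and (5.3) give, for every small $\delta'>0$,

$$\ln|\alpha_L|\ge\sum_{\delta'L<j\le L}g(\theta_j)-o(L)\ge\Gamma-CL\delta'\ln(1/\delta')-o(L).$$

Hence

$$|\alpha_L|\ge e^{(1-o(1))\Gamma}. \tag{5.5}$$

The $m$ B-splines active on $[L,L+1)$ form a basis of the polynomials of degree less than $m$ there. By Lemma 5.2, $\int_{[L,L+1)}\tilde b^2d\mu_0\ge c\alpha_L^2-C$, which proves (2.4).

It remains to prove (2.5). If $a$ is bounded, so is $L$. In the second case only indices $j=O(\ln(1/h))$ contribute, and for these $a(jh)=\{\kappa+o(1)\}\ln(1/h)$. The claim follows from the Riemann sum

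$$A^{-1}\sum_{j\ge1}g_+(A/j)\to\int_0^\infty g_+(1/t)\,dt=\gamma_m\qquad(A\to\infty).$$

In the third case $\theta_j=\beta h^{-\beta}j^{-1-\beta}$, so $\Gamma\asymp L\asymp h^{-\beta/(1+\beta)}$. ∎

*Proof of Theorem 2.* Write $\varepsilon_l=X_l-f_l(Y)$ and $\hat f_l=f_l+b_l+\hat\varepsilon_l$, where $\hat\varepsilon_l$ is the weighted fit to the errors. By the Gauss–Markov theorem, its conditional covariance is at most that of the unweighted fit. As $w_l$ is bounded,

$$\|\hat\varepsilon_l\|_n^2=O_p(k/n)=o_p(n^{-1/2}). \tag{5.6}$$

Next we show that $\langle F,\hat\varepsilon_l-\varepsilon_l\rangle_n=o_p(n^{-1/2})$ for every continuous $F$. The weighted fit is self-adjoint for the weighted inner product. Therefore this quantity has conditional mean zero and conditional variance

$$n^{-1}\min_s\|(w_lF-s)/\sqrt{w_l}\|_n^2,$$

the minimum being over splines. Take a continuous cutoff $0\le\chi\le1$ that is 0 on $[0,\delta]$ and 1 on $[2\delta,1]$. The splines $s(y)=\sum_{j\ge1}(\chi w_lF)(jh)N(y/h-j)$ vanish on $[0,\delta]$ and converge uniformly to $\chi w_lF$. The minimum is thus at most $C\delta+o_p(1)$, and $\delta$ is arbitrary.

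Expanding the product $\hat f_l\hat f_{l'}$ now gives

$$\begin{aligned}(\Lambda_{wn}-\Lambda)_{ll'}={}&\frac1n\sum_iH_{ll'}(x_i,y_i)+\langle f_l,b_{l'}\rangle_n+\langle f_{l'},b_l\rangle_n+\langle b_l,b_{l'}\rangle_n\\&+O_p\{(\|b_l\|_n+\|b_{l'}\|_n)(k/n)^{1/2}\}+o_p(n^{-1/2}).\end{aligned} \tag{5.7}$$

By Theorem 1, for every $\delta>0$,

$$\langle f_l,b_{l'}\rangle_n=O_p(h^m+h^{m+1-d-\delta}),\qquad\|b_l\|_n^2=O_p(h^{2m}+h^{2m+1-2d-\delta}). \tag{5.8}$$

Under the hypotheses of (a), both are $o_p(n^{-1/2})$. Since $f$ is bounded, $H$ is square integrable, and (a) follows.

In (b), the exponent $2m+1-2d$ is smaller than each of $1$, $m$ and $m+1-d$. Also $n^{-1/2}$ and $k/n$ are $O(h)$. Thus (5.7) and (5.8) give the upper bound. For the specified coordinate, (2.4) shows that $\|b_l\|_n^2=h^{2m+1-2d+o_p(1)}$, and this term dominates the others in the $l$th diagonal entry.

Part (c) follows from (2.4), (2.5), (5.6) and $\|\hat f_l\|_n\ge\|b_l\|_n-O_p(1)$. ∎

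*Proof of Remark 2.1.* Without weights, the projection is orthogonal for $\langle\cdot,\cdot\rangle_n$. Hence $\|b_l\|_n=O(h^m)$ and

$$\langle\hat f_l,\hat f_{l'}\rangle_n=\langle f_l,f_{l'}\rangle_n-\langle b_l,b_{l'}\rangle_n+\langle f_l+b_l,\varepsilon_{l'}\rangle_n+\langle f_{l'}+b_{l'},\varepsilon_l\rangle_n+O_p(k/n).$$

As $\langle b_l,\varepsilon_{l'}\rangle_n=O_p(h^mn^{-1/2})$, the first claim follows. For weighted piecewise polynomials, the interpolation argument of Lemma 5.4 applies on every knot interval and gives $\|b_l\|_\infty\le Ch^m$. The derivation of (5.7) is unchanged. ∎

*Proof of Theorem 3.* Let $\kappa=d/\gamma_m$. Given a continuous $Q$ with values in $[1/2,3/2]$, let $Y$ have density $q=Q/\int Q$. Let $X$ be the standardized version of

$$Y^m+\{q(Y)w_0(Y)\}^{1/2}U,$$

where $U$ is an independent standard normal variable. Up to constant factors, $f$ equals $F(y)=y^m-EY^m$, $b$ is the bias of the fit to $y^m$, and $v(t)=1/w_0(ht)$. Since $v$ does not depend on $Q$, the estimates of Lemmas 5.3–5.6 hold on $\Omega_n$ uniformly in $Q$.

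By Lemma 5.4 we can take $r(t)=B_m(\{t\})$ for $t\ge m$, where $B_m$ is the Bernoulli polynomial and $\{t\}$ is the fractional part. Put $S=k+\sum_j|\alpha_j|$. Then $\int_0^k|\tilde b|\,dt\le CS$. Using (5.5) when $d>0$, we also have

$$h^{m+1}S\ge h^{\min(m,m+1-d)+o(1)}. \tag{5.9}$$

*Step 1: the shape of the coefficients.* We claim that

$$\sum_{j>2L}|\alpha_j|=o(S),\qquad\sum_j\alpha_j=o(S),\qquad\sum_j(-1)^{j-1}\alpha_j=\sum_j|\alpha_j|+o(S). \tag{5.10}$$

The integer translates of $N$ sum to one, so $\int B_m(\{t\})N(t)dt=\int_0^1B_m=0$. By Lemma 5.2, the bounded quantities $\langle r,N_i\rangle/v(i)$ therefore tend to zero uniformly for $k^{2/3}\le i\le k-m$. By (5.15), the terms $\sigma_j=\langle r,D_j\rangle$ satisfy $\sum_{j>L}|\sigma_j|=o(k)$. If $\kappa=0$, then $L=0$, and Lemma 5.5(a),(d) give $\sum_j|\alpha_j|=o(k)$. This proves (5.10) in that case.

Let $\kappa>0$. Fix a small $\delta>0$ and put $j_2=\lceil(1+\delta)(L+1)\rceil$. Then

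$$|\alpha_j|\le e^{-cL}|\alpha_L|\qquad\text{for } j\le(1-\delta)L\text{ and for }j_2-m\le j\le j_2,$$

with $c$ depending on $\delta$. For $j\le\delta'L$ with $\delta'$ small, this follows from Lemma 5.5(a), (5.3) and (5.5). For the other indices it follows from Lemma 5.6 and (5.2).

Together with Lemma 5.5(d), this shows that the indices outside $[(1-\delta)L,j_2]$ contribute $o(S)$ to $\sum|\alpha_j|$. Inside this range, Lemma 5.6 and (5.2) give $(-1)^{j-1}\alpha_j>0$ and $|\alpha_j+\alpha_{j-1}|\le C\delta|\alpha_{j-1}|$ for large $n$. Letting $\delta$ decrease to zero proves (5.10).

*Step 2: a test function.* Let $\varphi(t)=-\cos\{\pi(t-m/2)\}-B_m(\{t\})$. It is continuous with period 2, and $\int_{\mathbb R}\varphi N_j\,dt=(-1)^{j-1}(2/\pi)^m$. The mean of $-\varphi(t)B_m(\{t\})$ over a period is $\int_0^1B_m^2$. Since $hL\to0$, (5.10) implies that for each fixed continuous $A$ on $[0,1]$,

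$$\begin{aligned}\int_0^kA(ht)\tilde b(t)\,dt&=o(S),\\ \int_0^kA(ht)\varphi(t)\tilde b(t)\,dt&=(2/\pi)^mA(0)\sum_j|\alpha_j|+k\int_0^1A\int_0^1B_m^2+o(S).\end{aligned} \tag{5.11}$$

*Step 3: a gliding-hump construction.* For every admissible $Q$ we have $1/\{3(m+1)\}\le EY^m\le1$. Choose a continuous $0\le\chi\le1$ with $\chi(0)=1$ that vanishes where $y^m\ge1/\{6(m+1)\}$. Then $F\chi\le-c\chi$. For a small constant $\epsilon>0$, set

$$Q(y)=1+\sum_{\nu\ge1}\epsilon^\nu\chi(y)\varphi(k_\nu y),$$

where $k_\nu$ is the value of $k$ at a sample size $n_\nu$ to be chosen inductively.

Consider $\int_0^k(FQ)(ht)\tilde b(t)dt$ at $n=n_\nu$. By (5.11), if $n_\nu$ is large enough, the $\nu$th term of $Q$ contributes at most $-c\epsilon^\nu S$. The constant and the earlier terms together contribute at most $\epsilon^{\nu+1}S$ in absolute value. This choice of $n_\nu$ does not depend on the later terms, because $F$ is a combination of $1$ and $y^m$ with bounded coefficients. The later terms contribute at most $C\epsilon^{\nu+1}S$.

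We also require $\tau_{n_\nu}\le\epsilon^{\nu+1}$, with $\tau_n$ as in Lemma 5.2, and $\epsilon^\nu\ge1/\ln n_\nu$. The function $F(ht)\tilde b(t)$ is piecewise polynomial of degree at most $2m$, so Lemma 5.2 applies to it. For $\epsilon$ small enough we obtain, on $\Omega_n$ with $n=n_\nu$,

$$|\langle f,b\rangle_n|\ge ch^{m+1}S/\ln n.$$

By (5.8), (5.9), $d<m$ and $c_1<c_*(d)$, this dominates both $\|b\|_n^2$ and $n^{-1/2}$. The result follows from (5.7). ∎

*Proof of Theorem 4.* The vector $X$ is an orthogonal transform of $(Z_1,Z_2,U_3)$, so it is standardized. Given $Z_1$, the pair $(Z_2,U_3)$ has mean zero and is independent of $Y$. The density of $X$ is positive almost everywhere on $\mathbb R^3$, so the CDR space exists [2, Chapter 6]. It equals $\mathrm{Span}(B)$, and the linearity condition holds. Moreover, $f(y)$ is a positive multiple of $B\{y^m-1/(m+1)\}$, so $\Lambda=\lambda BB^{\mathrm T}$ with $\lambda>0$.

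Splitting according to whether $w_0(y)^{1/2}|U_1|\le y$ gives

$$E(e^{-2/|T|}\mid Y=y)\le e^{-1/y}+3w_0(y)^2/y^4=o\{w_0(y)\}\qquad(y\to0).$$

Hence $w_1/w_0$ extends to a positive continuous function on $[0,1]$. The functions $w_2,w_3$ are continuous and at least $1/2$. Thus (iv) holds with $\kappa_1=\kappa$ and $\kappa_2=\kappa_3=0$.

Let $\mathbf e_1=(1,0,0)^{\mathrm T}$. In case (a), (5.7) and Theorem 1 give

$$\Lambda_{wn}=\lambda BB^{\mathrm T}+\Delta_n\{\mathbf e_1\mathbf e_1^{\mathrm T}+o_p(1)\},\qquad\Delta_n=\|b_1\|_n^2=h^{2m+1-2d+o_p(1)}.$$

The two nonzero eigenvalues of $\lambda BB^{\mathrm T}+\Delta_n\mathbf e_1\mathbf e_1^{\mathrm T}$ have sum $\lambda+\Delta_n$ and product $\lambda\Delta_n\sin^2\phi$. By Weyl's inequality, $\hat\lambda_2=\Delta_n\{\sin^2\phi+o_p(1)\}$. Since $0<2m+1-2d<1$, we get $n\hat\lambda_2^2/\ln n\to\infty$ in probability. Hence $G(2)>G(1)$ with probability tending to one.

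In case (b), the first diagonal entry of $\Lambda_{wn}$ diverges and the other two are $O_p(1)$. The matrix is positive semidefinite, so after division by its first entry it converges to $\mathbf e_1\mathbf e_1^{\mathrm T}$. The angle between $\mathbf e_1$ and $B$ is $\phi$. ∎

### 5.3 Auxiliary lemmas

The first lemma belongs to the classical theory of [18, 19]. We quote the simplicity of the zeros and prove the other properties that we need.

**Lemma 5.1.** *For $\theta\ge0$, $\mathcal E_\theta$ has $2m-2$ simple negative zeros, exactly $m-1$ of which have modulus below $e^{\theta/2}$. The functions $s_i$ are smooth, $0<s_i'<1$ and $g(0)<0$. As $\theta\to\infty$, $g(\theta)=(m-1)\ln\theta+O(1)$ and $s_i(\theta)=O(1)$ for $i\ge2$.*

*Proof.* Micchelli's theorem [18, 19] states the following. If $M$ is the convolution of $\ell\ge3$ functions $e^{\lambda_it}1_{[0,1)}(t)$ with real $\lambda_i$, then $\sum_{j=0}^{\ell-2}M(j+1)z^j$ has $\ell-2$ simple negative zeros. With $m$ exponents equal to 0 and $m$ equal to $-\theta$, this polynomial is $z^{m-1}\mathcal E_\theta(z)$.

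A change of variable gives $\mathcal E_\theta(e^\theta/z)=\mathcal E_\theta(z)$. A zero at $-e^{\theta/2}$ would therefore be double. So exactly half of the zeros have modulus below $e^{\theta/2}$, and in particular $g(0)<0$. Simple zeros depend smoothly on $\theta$.

For monotonicity, put $\omega_\nu=s+\mathrm i\pi(2\nu+1)$ and

$$\Phi_{i,j}(x)=\sum_{\nu\in\mathbb Z}e^{\omega_\nu x}\omega_\nu^{-i}(\omega_\nu-\theta)^{-j},\qquad i,j\ge1.$$

By Poisson summation, $\mathcal E_\theta(-e^s)$ is a nonzero multiple of $\Phi_{m,m}(0)$. Each $\Phi_{i,j}$ is real, belongs to $C^{i+j-2}$, and satisfies $\Phi_{i,j}(x+1)=-e^s\Phi_{i,j}(x)$. Also

$$\Phi_{i+1,j}'=\Phi_{i,j}=\Phi_{i,j+1}'-\theta\Phi_{i,j+1}.$$

On $[0,1]$, $\Phi_{1,1}$ is a nonzero solution of $\Phi''=\theta\Phi'$, so it has at most one zero per period. By repeated use of Rolle's theorem, no $\Phi_{i,j}$ with $i+j\ge3$ has a double zero.

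It follows that $\Phi_{m+1,m}(0)$ and $\Phi_{m,m+1}(0)$ are nonzero along each branch $s=s_i(\theta)$. They coincide at $\theta=0$, so they always have the same sign. Implicit differentiation gives

$$s_i'=\frac{\Phi_{m,m+1}(0)}{\Phi_{m+1,m}(0)+\Phi_{m,m+1}(0)}\in(0,1).$$

Finally, let $\theta\to\infty$. For $1\le j<m$, the coefficient of $z^{-j}$ in $\mathcal E_\theta$ is asymptotic to $N(j)\theta^{-m}$, and that of $z^j$ is $e^{-j\theta}$ times as large. The constant coefficient is asymptotic to $\binom{2m-2}{m-1}\theta^{1-2m}$. Hence

$$\theta^mz^{m-1}\mathcal E_\theta(z)\to\sum_{j=1}^{m-1}N(j)z^{m-1-j},\qquad\theta^{2m-1}\mathcal E_\theta(\theta^{m-1}z)\to\binom{2m-2}{m-1}+\frac{N(1)}z.$$

By Hurwitz's theorem, $m-2$ zeros stay bounded and one has exact order $\theta^{m-1}$. These are the zeros of modulus below $e^{\theta/2}$. ∎

**Lemma 5.2.** *Let $\tau_n=(nh^2)^{-1/4}$. There are events $\Omega_n$ with probability tending to one on which*

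$$\Big|\int_IP\,d\mu-\int_IPv\,dt\Big|\le\tau_n\int_I|P|v\,dt \tag{5.12}$$

*for all polynomials $P$ of degree at most $2m$ and all intervals $I$ among $[1/4,1/2)$, $[3/4,1)$ and $[j,j+1)$, $1\le j<k$. The same holds for $\mu_0$ and $q(ht)$ on $[j,j+1)$, $0\le j<k$.*

*Proof.* Let $t_0$ be the left endpoint of $I$, and let $\vartheta=1+\theta(t_0)\le C/h$. For $0\le\ell\le2m$ consider

$$\{\vartheta(y_i/h-t_0)\}^\ell\,\frac{w(ht_0)}{w(y_i)}\,1(y_i/h\in I).$$

By (5.1), these variables lie in $[0,C]$ and have mean of order $h/\vartheta\ge ch^2$. By Bernstein's inequality, their average has relative error at most $(nh^2)^{-1/3}$, except with probability $2\exp\{-c(nh^2)^{1/3}\}$. Take a union bound over $I$ and $\ell$.

For $P=\sum_\ell p_\ell\{\vartheta(t-t_0)\}^\ell$, equivalence of norms on $[t_0,t_0+1/(4\vartheta)]$ gives $\int_I|P|v\ge cv(t_0)\vartheta^{-1}\max|p_\ell|$. This proves (5.12) for large $n$. The statement for $\mu_0$ is proved in the same way with $w=1$. ∎

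The remaining lemmas are deterministic consequences of (5.12) for large $n$. Their constants and $o(1)$ terms depend on the model only through $a$, $q/u$ and $f$. Note that (5.12) makes the weighted fit unique.

For $1\le j<k$, let $D_j$ be the element of $\mathrm{Span}(N_j,\dots,N_{k-1})$ with $\langle D_j,N_j\rangle=1$ and $\langle D_j,N_i\rangle=0$ for $i>j$. Put $V_j=v(j)\bar\theta_j^{1-2m}$.

**Lemma 5.3.** *The inverse $G^{(j)}$ of the matrix $\{(V_iV_\ell)^{-1/2}\langle N_i,N_\ell\rangle\}_{i,\ell\ge j}$ satisfies $|G^{(j)}_{i\ell}|\le C\rho^{|i-\ell|}$, and*

$$D_j=\sum_{i\ge j}G^{(j)}_{ij}(V_iV_j)^{-1/2}N_i. \tag{5.13}$$

*There are positive numbers $M_j\asymp\bar\theta_j^{m-1}$ such that, for $F$ with bounded supremum and Lipschitz constant,*

$$\langle F,D_j\rangle=M_jF(j)+O(\bar\theta_j^{m-2}), \tag{5.14}$$

$$|\langle F,D_j\rangle|\le C\bar\theta_j^{2m-1}\sum_{i\ge j}\rho^{i-j}|\langle F,N_i\rangle|/v(i). \tag{5.15}$$

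*Proof.* We have $N(x)=x^{m-1}/(m-1)!$ on $[0,1]$. Hence (5.1) and (5.12) give

$$\langle N_i,N_i\rangle\le CV_i,\qquad\int N_i\,d\mu\asymp v(i)\bar\theta_i^{-m},\qquad\int(t-i)N_i\,d\mu\le Cv(i)\bar\theta_i^{-m-1}.$$

For $s=\sum_ip_iN_i$, restriction to $[i,i+1/\bar\theta_i]$ gives

$$\int_{[i,i+1)}s^2d\mu\ge cv(i)\max_{\ell<m}\bar\theta_i^{-2\ell-1}|s^{(\ell)}(i+)|^2\ge cV_ip_i^2.$$

The normalized Gram matrix is therefore banded with spectrum in $[c,C]$. The entries of the inverse of such a matrix decay geometrically, with constants depending only on the spectral bounds and the bandwidth [20]. Formula (5.13) follows from the definition of $D_j$, and it implies (5.15).

For (5.14), take $M_j=G^{(j)}_{jj}V_j^{-1}\int N_jd\mu$. The term $i=j$ of (5.13) contributes $M_jF(j)+O(\bar\theta_j^{m-2})$. For $i>j$ we have $v(i)/v(j)\le Ce^{-c\theta_j}$, so the other terms together contribute $O(\bar\theta_j^me^{-c\theta_j})=O(1)$. ∎

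**Lemma 5.4.** *There is a spline $s$ such that $r(t)=h^{-m}f(ht)-s(t)$ has bounded supremum and Lipschitz constant, and the coefficients in* (5.4) *satisfy*

$$\max_{j\le0}|\alpha_j|\le Ce^{-\theta_1/2}.$$

*If $a(0+)=\infty$ and $f^{(m)}(0)>0$, then $r(1)\ge c$. For $f(y)=y^m$ one can take $r(t)=B_m(\{t\})$ on $[m,k]$.*

*Proof.* A $C^m$ function has a spline approximant with error $O(h^m)$ and derivative error $O(h^{m-1})$ [22, Chapter 6]. This gives a bounded Lipschitz residual. For $y^m$ we use the spline $t^m-B_m(\{t\})$. Now alter the coefficients of $N_{1-m},\dots,N_0$ so that the residual $r$ is $\mu$-orthogonal on $[0,1)$ to all polynomials of degree less than $m$.

Then $r$ has $m$ distinct zeros $\zeta_1<\dots<\zeta_m$ in $[0,1)$. Otherwise, multiply $r$ by the polynomial with simple zeros at its sign changes. The product has one sign and is nonzero at one of the at least $m$ atoms of $\mu$ in $[0,1)$, which contradicts orthogonality. So on $[0,1]$,

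$$r(t)=\psi(t)\prod_{i=1}^m(t-\zeta_i),$$

where $m!\,\psi(t)$ is a value of $f^{(m)}$ on $[0,h]$. Thus $r$ is bounded on $[0,1]$, and the alteration of the coefficients was bounded.

Let $P=\sum_{j\le0}\alpha_jN_j$ and $\alpha^*=\max_{j\le0}|\alpha_j|$. Let $P_1=\sum_{i\ge1}p_iN_i$ be the projection of $P$ onto $\mathrm{Span}(N_i:i\ge1)$. Since $P_1$ vanishes on $[0,1)$, (5.12) on $[1/4,1/2)$ gives

$$\langle r,P-P_1\rangle=\langle\Pi r,P-P_1\rangle=\langle P-P_1,P-P_1\rangle\ge cv(1/2)\alpha^{*2}.$$

By orthogonality, only $[1,k]$ contributes to the left side. Lemma 5.3 and the Cauchy–Schwarz inequality give

$$|p_i|V_i^{1/2}\le C\rho^iv(1)^{1/2}\alpha^*,\qquad\int N_i\,d\mu\le C\{V_iv(1)\}^{1/2}.$$

The left side is therefore at most $Cv(1)\alpha^*$. Hence $\alpha^*\le Cv(1)/v(1/2)\le Ce^{-\theta_1/2}$.

Suppose finally that $a(0+)=\infty$ and $f^{(m)}(0)>0$. Then $\psi\asymp1$ and $\theta_1\to\infty$. By orthogonality, $\zeta_m$ is the mean of $t$ under the measure $\psi\prod_{i<m}(t-\zeta_i)^2d\mu$ on $[0,1)$. Its total mass is at least $cv(1/2)$, while its mass on $[3/4,1)$ is at most $Cv(3/4)=o\{v(1/2)\}$. So $\zeta_m\le3/4+o(1)$, and $r(1)\ge c$. ∎

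The normal equations $\langle\Pi r-r,D_j\rangle=0$ form a forward recurrence:

$$\alpha_j+\sum_{\ell=1}^{m-1}\beta_{j\ell}\alpha_{j-\ell}=\sigma_j,\qquad\beta_{j\ell}=\langle N_{j-\ell},D_j\rangle,\quad\sigma_j=\langle r,D_j\rangle. \tag{5.16}$$

Put $\xi_j=(\alpha_j,\dots,\alpha_{j-m+2})^{\mathrm T}$ and $z_i(\theta)=-e^{s_i(\theta)}$. Let $W(\theta)$ be the Vandermonde matrix with columns $(1,z_i^{-1},\dots,z_i^{2-m})^{\mathrm T}$. Define $\eta_j=W(\theta_j)^{-1}\xi_j$, with $\theta_0=\theta_1$. The coordinates $\eta_j^{(i)}$ of $\eta_j$ sum to $\alpha_j$.

**Lemma 5.5.** (a) *For all $j\ge0$, $1+|\xi_j|\le C\prod_{i=1}^j(C\bar\theta_i^{m-1})$.*

(b) *Fix $\Theta$. Whenever $j\ge1$ and $\theta_j\le\Theta$,*

$$\eta_j=\{\mathrm{diag}(z_i(\theta_j))+R_j\}\eta_{j-1}+O(|\sigma_j|),$$

*with $R_j$ and $\sigma_j$ bounded. For every $\delta>0$ there is $j_0$ such that $\|R_j\|\le\delta$ if also $j_0\le j\le k-j_0$.*

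(c) *For every $\delta>0$, $|\alpha_j|\le C_\delta\{1+\rho^{(j-2L)_+}e^{(1+\delta)\Gamma}\}$ for all $j$.*

(d) *For $\delta>0$ and $j_2=\lceil(1+\delta)(L+1)\rceil$, $\sum_{j>j_2}|\alpha_j|\le C_\delta(|\xi_{j_2}|+\sum_{j>j_2}|\sigma_j|)$.*

*Proof.* By (5.14), $\beta_{j\ell}$ and $\sigma_j$ are $O(\bar\theta_j^{m-1})$. With Lemma 5.4 this gives (a). It also gives the boundedness in (b), since $\theta_{j-1}\le4\theta_j$.

For the rest of (b), compactness allows us to consider a sequence along which $j\to\infty$, $k-j\to\infty$ and $\theta_j\to\theta$. Then $\theta_{j-1}\to\theta$, and $v(j+x)/v(j)\to e^{-\theta x}$ locally uniformly. Let $z$ be one of the $z_i(\theta)$. For a fixed integer $J\ge m$, put $P=\sum_{\ell=1-m}^Jz^\ell N_{j+\ell}$. Then

$$\langle P,D_j\rangle=1+\sum_{\ell=1}^{m-1}\beta_{j\ell}z^{-\ell}.$$

For $0\le\nu\le J-m+1$, (5.12) gives

$$\langle P,N_{j+\nu}\rangle/v(j)\to z^\nu e^{-\theta\nu}\mathcal E_\theta(z)=0.$$

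This ratio vanishes for $\nu\ge J+m$. For the remaining $2m-2$ indices its limit is $O(|z|^Je^{-\theta J})$. By (5.13),

$$\limsup\Big|1+\sum_\ell\beta_{j\ell}z^{-\ell}\Big|\le C(|z|e^{-\theta/2})^J,$$

and the right side tends to zero as $J\to\infty$. This holds for $m-1$ distinct values of $z$. Hence the companion matrix of (5.16) converges to $W(\theta)\,\mathrm{diag}(z_i(\theta))W(\theta)^{-1}$, which proves (b).

Consequently, for any $\delta'>0$ and $j>j_\Theta$,

$$|\eta_j|\le e^{g(\theta_j)+\delta'}|\eta_{j-1}|+C|\sigma_j|, \tag{5.17}$$

except at boundedly many indices, where the first factor is replaced by a constant. For $j>j_2$ we have $\theta_j\le\theta_*/(1+\delta)$. So (5.17) is a contraction when $\delta'$ is small, and summation proves (d).

For (c), use (a) and (5.3) up to $j_\Theta$, and (5.17) from there to $2L+2$. This gives

$$\max_{j\le2L+2}|\xi_j|\le C_{\Theta,\delta'}(L+1)\exp\{\Gamma+2\delta'L+CL\Theta^{-1/2}\ln\Theta\}.$$

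For large $\Theta$ and small $\delta'$, this is at most $C_\delta e^{(1+\delta)\Gamma}$. Beyond $2L+2$ we have $\theta_j\le\theta_*/2$, and (5.17) is again a contraction. ∎

The last lemma rules out cancellation: the solution of (5.16) follows the dominant root.

**Lemma 5.6.** *Suppose that $a(0+)=\infty$ and $f^{(m)}(0)>0$. There is $\delta_0>0$ such that, for each fixed $0<\delta\le1/4$ and uniformly for $\delta L\le j\le(1+\delta_0)L$,*

$$(-1)^{j-1}\alpha_j\to\infty,\qquad\alpha_j/\alpha_{j-1}=-e^{g(\theta_j)}+o(1).$$

*Proof.* We first treat the steep region $j\le j_\Theta$. Put $A_j=\max(1,|\alpha_{1-m}|,\dots,|\alpha_j|)$. We claim that, for a small constant $c_0$ and every sufficiently large fixed $\Theta$,

$$(-1)^{j-1}\alpha_j\ge c_0\Theta^{m-1}A_{j-1}\ge2A_{j-1},\qquad1\le j\le j_\Theta. \tag{5.18}$$

By (5.14), (5.16) and Lemma 5.4, $\alpha_1=M_1\{r(1)+o(1)\}$, which gives the case $j=1$. If (5.18) holds up to $j-1$, the same formulas give

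$$\alpha_j=-M_j\alpha_{j-1}\{N(1)+O(\Theta^{-1})+O(c_0^{-1}\Theta^{1-m})\}.$$

Choose $c_0$ so that $M_jN(1)/2\ge c_0\bar\theta_j^{m-1}$, and then take $\Theta$ large. This proves (5.18). Enlarge $\Theta$ so that $j_\Theta\le\delta L/2$.

Next we pass to the coordinates $\eta_j$ at $j=j_\Theta$. Define $\pi_\ell$ by $\sum_\ell\pi_\ell x^\ell=\prod_{i\ge2}(1+e^{s_i}x)$, with $s_i=s_i(\theta_j)$. Then

$$\eta_j^{(1)}=\frac{\sum_{\ell=0}^{m-2}\pi_\ell\alpha_{j-\ell}}{\prod_{i\ge2}(1-e^{s_i-s_1})}.$$

Here $\pi_0=1$, the $\pi_\ell$ are bounded independently of $\Theta$ by Lemma 5.1, and the denominator lies in $(0,1]$. For large $\Theta$, (5.18) therefore gives $\eta_j^{(1)}/\alpha_j\ge1/2$. Since $\theta_j\le4\Theta$, there is a constant $C_\Theta\ge1$ such that, at $j=j_\Theta$,

$$|\eta_j|\le C_\Theta|\eta_j^{(1)}|,\qquad(-1)^{j-1}\eta_j^{(1)}\ge2^{j_\Theta-1}. \tag{5.19}$$

Choose $\delta_0<1$ with $\delta_0|g(0)|<g(2\theta_*)/4$. We show by induction that (5.19) persists up to $(1+\delta_0)L$. Let $\psi_j=\max_{i\ge2}|\eta_j^{(i)}|/|\eta_j^{(1)}|$, taken as zero when $m=2$. Recall that $j_\Theta\to\infty$ and $L=O(k^{1/2})$. If (5.19) holds at $j-1$, Lemma 5.5(b) gives, uniformly in $j$,

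$$\eta_j^{(1)}/\eta_{j-1}^{(1)}=-e^{g(\theta_j)}+o(1),\qquad\psi_j\le\rho\psi_{j-1}+o(1). \tag{5.20}$$

Here $\rho<1$ because the zeros are simple and continuous on $[0,\Theta]$. The second relation preserves the first half of (5.19).

For the second half, we need the partial sums of $g(\theta_i)+o(1)$ starting at $j_\Theta+1$ to be nonnegative. Up to $L/2$ there are at least $L/4$ terms, each with $g(\theta_i)\ge g(2\theta_*)$. From there to $L$ we have $g(\theta_i)\ge0$. At most $\delta_0L$ terms remain, each with $g(\theta_i)\ge g(0)$. The choice of $\delta_0$ completes the induction.

Finally, $\delta L-j_\Theta\to\infty$, so (5.20) gives $\psi_j=o(1)$ for $j\ge\delta L-1$. Hence $\alpha_j=\eta_j^{(1)}\{1+o(1)\}$, and the lemma follows from (5.19) and (5.20). ∎

## References

[1] Li K C. Sliced inverse regression for dimension reduction (with discussion). *J Amer Statist Assoc*, **86**: 316–342 (1991)

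[2] Cook R D. Regression Graphics. New York: Wiley, 1998

[3] Hsing T, Carroll R J. An asymptotic theory for sliced inverse regression. *Ann Statist*, **20**: 1040–1061 (1992)

[4] Zhu L X, Ng K W. Asymptotics of sliced inverse regression. *Statist Sinica*, **5**: 727–736 (1995)

[5] Zhu L X, Fang K T. Asymptotics for kernel estimate of sliced inverse regression. *Ann Statist*, **24**: 1053–1068 (1996)

[6] Fung W K, He X, Liu L, Shi P. Dimension reduction based on canonical correlation. *Statist Sinica*, **12**: 1093–1113 (2002)

[7] Lin Q, Zhao Z, Liu J S. On consistency and sparsity for sliced inverse regression in high dimensions. *Ann Statist*, **46**: 580–610 (2018)

[8] Huang D, Tian S, Lin Q. On the structural dimension of sliced inverse regression. arXiv:2305.04340 (2023)

[9] Zhu L P, Yu Z. On spline approximation of sliced inverse regression. *Sci China Ser A*, **50**: 1289–1302 (2007)

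[10] Zhou S, Shen X, Wolfe D A. Local asymptotics for regression splines and confidence regions. *Ann Statist*, **26**: 1760–1782 (1998)

[11] Huang J Z. Local asymptotics for polynomial spline regression. *Ann Statist*, **31**: 1600–1635 (2003)

[12] Chen X, Christensen T M. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J Econometrics*, **188**: 447–465 (2015)

[13] Shadrin A. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math*, **187**: 59–137 (2001)

[14] Keryan K, Passenbrunner M. Orthoprojectors on perturbations of splines spaces. arXiv:2004.14365 (2020)

[15] Crouzeix M, Thomée V. The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces. *Math Comp*, **48**: 521–532 (1987)

[16] Diening L, Storn J, Tscherpel T. On the Sobolev and $L^p$-stability of the $L^2$-projection. arXiv:2008.01801 (2020)

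[17] Loscalzo F R, Talbot T D. Spline function approximations for solutions of ordinary differential equations. *SIAM J Numer Anal*, **4**: 433–445 (1967)

[18] Micchelli C A. Cardinal $\mathcal L$-splines. In: Studies in Spline Functions and Approximation Theory. New York: Academic Press, 1976, 203–250

[19] Schoenberg I J. On Micchelli's theory of cardinal $\mathcal L$-splines. In: Studies in Spline Functions and Approximation Theory. New York: Academic Press, 1976, 251–276

[20] Demko S, Moss W F, Smith P W. Decay rates for inverses of band matrices. *Math Comp*, **43**: 491–499 (1984)

[21] Newey W K. The asymptotic variance of semiparametric estimators. *Econometrica*, **62**: 1349–1382 (1994)

[22] Schumaker L L. Spline Functions: Basic Theory. New York: Wiley, 1981
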